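\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
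\allowdisplaybreaks

\begin{document}
\title{Precise Phase Transition of Second-Order\\ Total Variation Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of Gaussian measurements that a convex program needs in order to recover a structured signal is known precisely for $\ell_1$ minimization. For first-order total variation (TV) minimization it is known to match an optimally tuned denoising risk. For second-order TV minimization, which recovers piecewise linear signals, the available bounds do not identify the leading term. In this paper we find that term. For a signal of length $n$ with $k$ well-separated kinks, both the phase transition and the optimally tuned denoising risk equal $c_*k\log(n/k)+O(k)$, where
\[
c_*=\frac23\,\frac{{}_2F_1(\frac23,\frac43;2;-1)}{{}_2F_1(-\frac13,\frac13;1;-1)}=0.4411\ldots
\]
The same constant governs convex regression. The cone of convex sequences has statistical dimension $c_*\log n+O(1)$, and we obtain the corresponding formula for the low-noise risk at every convex signal. The proof relates the knots of the convex fit to white noise to a Markov jump process, whose jump rate we compute exactly.
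\end{abstract}

\section{Introduction}
Convex programs can reconstruct a structured signal from far fewer linear measurements than its length. With Gaussian measurements, the probability of success rises from nearly zero to nearly one over a narrow range of sample sizes. This phase transition is located at the statistical dimension of the descent cone of the regularizer \cite{CRPW,ALMT}. For the $\ell_1$ norm the dimension can be evaluated coordinate by coordinate, and a $k$-sparse vector of length $n$ needs $(2+o(1))k\log(n/k)$ measurements when $k/n$ is small \cite{DT}.

Much less is known when the regularizer couples neighboring coordinates. We consider piecewise linear signals. For $\bx\in\RR^n$, let $(\bB\bx)_i=x_{i-1}-2x_i+x_{i+1}$ for $2\le i\le n-1$, and call $i$ a \emph{kink} of $\bx$ if $(\bB\bx)_i\ne0$. Suppose that $\bx^*$ has few kinks and that we observe $\by=\bA\bx^*$, where $\bA\in\RR^{m\times n}$ has independent standard Gaussian entries. Second-order total variation (TV) minimization is the program
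\begin{equation}\label{eq:TV}
\min_{\bx}\ \|\bB\bx\|_1\qquad\text{s.t.}\quad \by=\bA\bx .
\end{equation}

This regularizer is the basis of locally adaptive regression splines \cite{MvdG} and of $\ell_1$ trend filtering \cite{KKBG,Tib}. Our aim is to locate its phase transition. Two lines of earlier work lead to the question.

First, Zhang, Xu, Cai and Lai \cite{ZXCL} treated the first-order TV semi-norm. They showed that its subdifferentials are weakly decomposable in the sense of Foygel and Mackey \cite{FM}. They concluded that the phase transition agrees with the minimax denoising risk, as predicted by Donoho, Johnstone and Montanari \cite{DJM}. Later work compared the two quantities for other analysis operators \cite{DHAL} and gave explicit upper bounds on them \cite{GKM,GMS}. These results do not evaluate the threshold of \eqref{eq:TV}, and weak decomposability fails for second differences.

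Second, near a jump of the signal, the descent cone of first-order TV resembles a cone of monotone sequences. Near a kink, the descent cone of second-order TV resembles a cone of convex sequences. The monotone cone is exactly solvable. Its statistical dimension is $1+\frac12+\dots+\frac1n$ \cite{SA,ALMT}, and the monotone fit to white noise has an explicit law \cite{Gro}. The convex fit has been characterized through the ``invelope'' of integrated Brownian motion \cite{GJW01}, but to our knowledge it has had no comparable exact theory. Guntuboyina and Sen \cite{GS} obtained a bound of order $(\log n)^{5/4}$ for the cone of convex sequences, and Bellec \cite{Bel} improved it to $8\log(en)$.

Our main contribution is the exact constant in both second-order problems. Let
\begin{equation}\label{eq:cstar}
S(t)={}_2F_1\big(-\tfrac13,\tfrac13;1;-t\big),\qquad c_*=\frac{6S'(1)}{S(1)}=0.4411\ldots
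\end{equation}
Theorem~\ref{thm:TV} shows that, for $k$ well-separated kinks of arbitrary signs, the phase transition of \eqref{eq:TV} is at
\[
m=c_*k\log(n/k)+O(k).
\]
For large $n/k$ this is less than a quarter of what $\ell_1$ minimization needs for a $k$-sparse vector. Theorem~\ref{thm:cvx} shows that, at any convex signal with linear pieces of lengths $n_0,\dots,n_k$, the normalized low-noise risk of convex regression is $c_*\sum_j\log n_j+O(k+1)$. In particular, the cone of convex sequences has statistical dimension $c_*\log n+O(1)$.

The closest results are \cite{GLCS} and \cite{Bel}. Under a minimum length condition, Guntuboyina, Lieu, Chatterjee and Sen \cite{GLCS} bound the statistical dimension for TV of every order by an unspecified multiple of $k\log(en/k)$. Bellec \cite{Bel} bounds the normalized risk of convex regression at a signal with $q$ linear pieces by $8q\log(en/q)$. We treat the second order only, but our upper and lower bounds agree up to a constant per piece. Some separation condition is unavoidable for TV minimization, as is already the case at first order \cite{CX}.

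Section~\ref{sec:background} fixes notation, recalls the facts that we use, and explains the approach. Section~\ref{sec:result} computes the constant and proves the two theorems. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
\subsection{Definitions and Notations}
We write $f(\bx)=\|\bB\bx\|_1$, and $\bg$ is a standard Gaussian vector. For a closed convex set $\cC$, let $D(\cC)=\EE\,\mathrm{dist}(\bg,\cC)^2$. The statistical dimension of a closed convex cone $\cC$ with polar $\cC^\circ$ and metric projection $\Pi_\cC$ is
\begin{equation}\label{eq:sdim}
\delta(\cC)=\EE\|\Pi_\cC\bg\|_2^2=D(\cC^\circ)=\EE\max_{\bh\in\cC}\big\{2\langle\bg,\bh\rangle-\|\bh\|_2^2\big\}.
\end{equation}
The descent cone $\cC_f(\bx)$ consists of the vectors $\bh$ with $f(\bx+t\bh)\le f(\bx)$ for some $t>0$.

The kinks of $\bx$ are $i_1<\dots<i_k$, with signs $s_j=\mathrm{sign}(\bB\bx)_{i_j}$. We put $i_0=0$, $i_{k+1}=n$ and $n_j=i_{j+1}-i_j$. Following \cite{GMS}, we call $\bx$ \emph{$\Delta$-separated} if $n_j\ge\Delta n/(k+1)$ for $0\le j\le k$. The cone of convex sequences is $\{\bx:\bB\bx\ge0\}$. Its tangent cone at a convex $\bx$ is
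\[
\cC_+(\bx)=\{\bh:(\bB\bh)_i\ge0\text{ whenever $i$ is not a kink of }\bx\}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are also absolute. Logarithms are natural.

\subsection{Phase Transition and Denoising Risk \cite{ALMT,OH}}
Let $\delta=\delta(\cC_f(\bx^*))$ and $t>0$. By \cite[Theorem 7.1]{ALMT}, the probability that $\bx^*$ is the unique solution of \eqref{eq:TV} is
\begin{equation}\label{eq:ALMT}
\text{at least }1-4e^{-t^2/(8(\delta+t))}\ \text{ if }m\ge\delta+t,\qquad
\text{at most }4e^{-t^2/(8(\delta+t))}\ \text{ if }m\le\delta-t .
\end{equation}
If $\bx$ has a kink, the polar of $\cC_f(\bx)$ is $\mathrm{cone}(\partial f(\bx))$, so
\begin{equation}\label{eq:easy}
\delta(\cC_f(\bx))\le\min_{\lambda\ge0}D(\lambda\partial f(\bx)).
\end{equation}
Now suppose that we observe $\bx+\eta\bg$, and call $\EE\|\hat\bx-\bx\|_2^2/\eta^2$ the normalized risk of an estimator $\hat\bx$. Oymak and Hassibi \cite{OH} showed that its supremum over $\eta>0$ is $D(\lambda\partial f(\bx))$ for the proximal map of $\eta\lambda f$. For convex regression, that is, projection onto the convex sequences, the supremum is $\delta(\cC_+(\bx))$. In both cases it is also the limit as $\eta\to0$.

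\subsection{Statistical Dimension as a Face Count \cite{MW,MT}}
Let $\cC$ be a polyhedral cone, and let $\mathsf N$ be the dimension of the face whose relative interior contains $\Pi_\cC\bg$. Then \cite{MW,MT}
\begin{equation}\label{eq:var}
\EE\,\mathsf N=\delta(\cC),\qquad \mathrm{Var}\,\mathsf N\le2\delta(\cC).
\end{equation}
For a cone of convex functions, $\mathsf N$ counts the knots of the fit.

\subsection{Central Issue and Our Approach}
Weak decomposability asks that $\partial f(\bx)$ contain the point of its affine hull nearest to the origin. For first differences that point comes from linear interpolation of the jump signs, which stays in $[-1,1]$ \cite{ZXCL}. For second differences the interpolation is cubic and can overshoot. For example, if $\bx=(1,0,0,0,1)$, then $\partial f(\bx)=\{\bB^T(1,v,1)^T:|v|\le1\}$, while the nearest point has $v=4/3$. We therefore evaluate both sides of \eqref{eq:easy} directly.

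Each side of a kink turns out to contribute $\rho\log(n/k)+O(1)$, where $\rho$ is the mean number of knots per logarithmic scale in the convex fit to white noise on a half-line. The central issue is to compute $\rho$. Unlike the blocks of a monotone fit, the pieces of a convex fit are coupled by continuity.

We proceed in three steps.
\begin{enumerate}
\item We bound the joint law of knots and slopes from below by a product of explicit $2\times2$ matrices.
\item We find a positive function that normalizes this product into the law of a Markov jump process.
\item We solve the Poisson equation of that process, which gives its jump rate.
\end{enumerate}
A lower bound in the first step suffices. By \eqref{eq:var}, it is enough to find a narrow range that contains $\mathsf N$ with probability bounded away from zero.

Several ingredients have classical origins. Using slopes as the time variable is the idea of Groeneboom's description of the concave majorant \cite{Gro}. Our use of cyclic shifts is in the spirit of \cite{SA,Ver}. Integrated Brownian motion was split at its extremum in \cite{MRZ}.

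\section{Main Result}\label{sec:result}
Let $W$ be a standard Brownian motion. For $s>0$, let $h_s(t)=(s-t)_+$, an element of $L^2(0,\infty)$, and put
\[
Y(s)=\int h_s\,dW=\int_0^sW(t)\,dt .
\]
For a finite nonnegative measure $\mu$, let $h_\mu=\int h_s\,\mu(ds)$.

\begin{define}
For a compact set $I\subset(0,\infty)$, let
\begin{equation}\label{eq:deltaI}
\delta_I=\EE\max_{\mu\ge0\text{ on }I}\Big\{2\int Y\,d\mu-\|h_\mu\|_2^2\Big\}.
\end{equation}
The points in the support of the maximizer are called \emph{knots}. For $1\le j\le L$, let $\bh^{(j)}\in\RR^L$ have entries $(j+1-i)_+$. Let $\cK_L$ be the cone generated by these vectors, and let $d(L)=\delta(\cK_L)$.
\end{define}

The maximizer exists and is unique, by coercivity and strict concavity. For finite $I$, the number $\delta_I$ is the statistical dimension of the simplicial cone generated by $\{h_s:s\in I\}$. The elements of $\cK_L$ are nonnegative and nonincreasing, and they remain convex when extended by zeros on the right.

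\begin{lem}\label{lem:log}
There is a constant $\rho$ such that $\delta_{[1,T]}=\rho\log T+O(1)$ and $d(L)=\rho\log L+O(1)$. If $\bh=\Pi_{\cK_L}\bg$, then every moment of $\|\bh\|_\infty$ and of $\|\bh\|_1/\sqrt L$ is bounded uniformly in $L$.
\end{lem}
\begin{proof}
Let $\mu$ be the maximizer in \eqref{eq:deltaI}, and let $\nu$ be its restriction to $[u,2u]$. Rescaling $\nu$ cannot improve the objective, so
\[
\int Y\,d\nu=\langle h_\mu,h_\nu\rangle\ge\|h_\nu\|_2^2\ge\tfrac13u^3\mu([u,2u])^2 .
\]
Hence $\mu([u,2u])\le3u^{-3}\max_{[u,2u]}|Y|$. By Brownian scaling, for every $p\ge1$,
\begin{equation}\label{eq:local}
\big(\EE\,\mu([u,2u])^p\big)^{1/p}\le C_pu^{-3/2}.
\end{equation}

Scaling also gives $\delta_{[T,TT']}=\delta_{[1,T']}$. The functions $h_s$ have nonnegative inner products, so $\delta_{[1,TT']}\le\delta_{[1,T]}+\delta_{[1,T']}$. Conversely, take the sum of the maximizers $\mu$ on $[1,T]$ and $\mu'$ on $[T,TT']$. The only loss is the cross term
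\[
2\langle h_\mu,h_{\mu'}\rangle\le\int s^2\mu(ds)\int s\,\mu'(ds).
\]
By \eqref{eq:local}, summed over dyadic intervals, its expectation is $O(T^{1/2}\cdot T^{-1/2})$. Thus $\delta_{[1,T]}$ is increasing and is additive in $\log T$ up to a bounded error. Fekete's lemma gives the first claim.

For $d(L)$, put $g_i=W(i)-W(i-1)$. For $s\in[1,L]$, let $\tilde h_s$ be the step function that represents $\bh^{(\lfloor s\rfloor)}$, and let $\tilde Y(s)=\sum_{i\le s}W(i)$. Then $d(L)$ is given by \eqref{eq:deltaI} on $[1,L]$ with $\tilde h,\tilde Y$ in place of $h,Y$. The bound \eqref{eq:local} holds for this problem by the same proof, and it gives the moment claims.

Both $h_s$ and $\tilde h_s$ are at most $s$ and vanish beyond $s$, and they differ by at most one. The differences $W(i)-\int_{i-1}^iW$ are independent centered Gaussians. It follows that
\[
|\langle h_s,h_{s'}\rangle-\langle\tilde h_s,\tilde h_{s'}\rangle|\le2ss',\qquad
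\EE\sup_{s\le u}|Y(s)-\tilde Y(s)|^2\le Cu .
\]
Inserting the maximizer $\mu$ of either problem into the other changes the objective by at most $2\int|Y-\tilde Y|\,d\mu+2(\int s\,d\mu)^2$. By \eqref{eq:local} this has bounded expectation, so $d(L)=\delta_{[1,L]}+O(1)$.
\end{proof}

We now turn to the value of $\rho$. Take knots $0=t_0<t_1<\dots<t_N$ and numbers $\sigma_1>\dots>\sigma_N>0$, and put $L_j=t_j-t_{j-1}$. Let $h$ be the continuous function that has slope $-\sigma_j$ on $(t_{j-1},t_j)$ and vanishes after $t_N$. We give its $j$th piece the matrix weight
\begin{equation}\label{eq:M}
\bM_j=\frac1{6\sqrt{2\pi L_j}}\begin{pmatrix}2L_j&3L_j^2\\1&2L_j\end{pmatrix}\exp\Big(-\frac12\int_{t_{j-1}}^{t_j}h^2\Big).
\end{equation}
For an integer $T\ge5$, let $\mathsf N_\epsilon$ be the number of knots in \eqref{eq:deltaI} for the grid $I_\epsilon=[1,T]\cap\epsilon\mathbb Z$. The mesh $\epsilon$ tends to zero through powers of two.

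\begin{lem}\label{lem:knots}
There is a function $e\ge0$ on $(2,3)$, with positive integral, such that for all $T$ and all $N\ge2$,
\begin{equation}\label{eq:knots}
\liminf_{\epsilon\to0}\PP(\mathsf N_\epsilon=N)\ge T^{-1/4}\int e(t_1)\,(\bM_1\cdots\bM_N)_{11}\prod_{j=1}^NdL_j\,d\sigma_j .
\end{equation}
The integral is over $2<t_1<3$, $4<t_2<\dots<t_N<T$ and $\sigma_1>\dots>\sigma_N>0$.
\end{lem}
\begin{proof}
\emph{Step 1: the probability of a face.}
Let $\bt=(t_1,\dots,t_N)$ be grid points. Let $\bG$ be the Gram matrix of $h_{t_1},\dots,h_{t_N}$, which is the covariance matrix of $Y(\bt)$. The set of knots is $\bt$ exactly when $\mu=\bG^{-1}Y(\bt)$ is positive and the residual $Y(s)-\langle h_s,h_\mu\rangle$ is nonpositive on the grid. The residual is independent of $Y(\bt)$. It has the law of $Y$ given $Y(\bt)=0$, which is symmetric. The probability of this event is therefore $F(\bt)\,\pi_\epsilon(\bt)$, where
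\[
F(\bt)=\det\bG\int_{\mu>0}e^{-\|h_\mu\|_2^2/2}d\mu,\qquad
\pi_\epsilon(\bt)=\varphi_\bt(0)\,\PP\big(Y\ge0\text{ on }I_\epsilon\,\big|\,Y(\bt)=0\big),
\]
and $\varphi_\bt$ is the density of $Y(\bt)$. The function $F$ is continuous. The change of variables $\sigma_j=\sum_{i\ge j}\mu_i$ has Jacobian one.

To compute $\det\bG$, pass to the hat functions at the nodes $t_0,\dots,t_{N-1}$. The change of basis is triangular with diagonal $L_1,\dots,L_N$. Six times the Gram matrix of the hat functions is assembled from the blocks $L_j\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, with the node $t_N$ deleted. Let $d_1$ be its determinant, and let $d_2$ be the determinant with the first node also deleted. For a single piece of length $L$ we have $(d_1,d_2)=(2L,1)$. Attaching a piece of length $L$ on the left replaces $(d_1,d_2)$ by $(2Ld_1+3L^2d_2,\ d_1+2Ld_2)$. Hence
\begin{equation}\label{eq:gram}
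\det\bG=\bigg[\prod_{j=1}^N\frac{L_j^2}6\begin{pmatrix}2L_j&3L_j^2\\1&2L_j\end{pmatrix}\bigg]_{11}.
\end{equation}

\emph{Step 2: splitting at a minimum.}
The pair $Z=(Y,W)$ is a Markov process. Write $\PP_z$ for its law from $z=(y,v)$, and $p_r(z,z')$ for its transition density. Let $p_r^+(z,z')$ be $p_r(z,z')$ times the probability that $Y>0$ throughout the corresponding bridge. The $Y$-component of a bridge is a cubic polynomial plus a fixed centered Gaussian process. Hence $p_r^+$ is lower semicontinuous, and it is positive when both heights are positive.

On an interval $[0,\ell]$, the minimum of $Y$ is almost surely attained at a single time $\theta$. This holds for any continuous Gaussian process whose increments all have positive variance \cite[Lemma 2.6]{KP}. Let $\Theta_\ell$ be the image of the measure $\int dv\,\PP_{(0,v)}$, restricted to $\{0<\theta<\ell\}$, under the map
\begin{equation}\label{eq:triple}
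Z\longmapsto\big(Z(0)-(Y(\theta),0),\ \theta,\ Z(\ell)-(Y(\theta),0)\big).
\end{equation}

Put $\underline Y(t)=\min_{[0,t]}Y$. The reflected process $(Y-\underline Y,W)$ is a Feller process. When started from $(0,0)$, the process $Y$ takes both signs immediately, so it has interior minima on arbitrarily short initial intervals. Thus $(0,0)$ is a regular and instantaneous point of the reflected process. Let $\Lambda$ be the local time and $\mathbf n$ the It\^o excursion measure at this point.

At an interior minimum of $Y$ we have $W=0$. So $\theta=t\in(0,\ell)$ exactly when an excursion starts at time $t$ and its first coordinate is positive on $(0,\ell-t]$. The compensation formula for excursions (\cite[Chapter IV]{Ber}, \cite{Blu}) gives
\begin{equation}\label{eq:split}
\Theta_\ell(dz,dt,dz')=\alpha(dt,dz)\,\beta_{\ell-t}(dz').
\end{equation}
Here $\alpha(dt,dy,dv)=dv\,\EE_{(0,v)}[d\Lambda_t;-\underline Y(t)\in dy]$. The finite measure $\beta_s$ is the law under $\mathbf n$ of the state at time $s$, on the event that the first coordinate is positive on $(0,s]$.

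By the Markov property under $\mathbf n$, the total masses satisfy
\begin{equation}\label{eq:beta}
|\beta_{s+r}|=\int\beta_s(dz)\,\PP_z(Y>0\text{ on }[0,r]).
\end{equation}
Since $\Theta_\ell\neq0$, it follows that no $\beta_s$ vanishes. For every $z$ of positive height, $r^{1/4}\PP_z(Y>0\text{ on }[0,r])$ has a positive limit as $r\to\infty$ \cite{IW,GJW99}. Fatou's lemma gives
\begin{equation}\label{eq:persist}
|\beta_s|\ge|\beta_T|\ge cT^{-1/4}\qquad(0<s\le T).
\end{equation}

\emph{Step 3: a cyclic identity.}
Fix $r>0$ and put $L=\ell+r$. Mix the bridges of duration $L$ from $(0,v)$ to $(0,v)$ according to the measure
\[
p_L((0,v),(0,v))\,dv=\frac{\sqrt3}{\pi L^2}e^{-6v^2/L}dv .
\]
The total mass is $(2\pi)^{-1/2}L^{-3/2}$. Under the normalized mixture, $W$ is a Brownian bridge minus its average, and this process is invariant under cyclic shifts. The unique minimum of the periodic function $Y$ is therefore at a uniformly distributed time.

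This minimum is at $t\in(0,\ell)$ exactly when the minimum over $[0,\ell]$ is at $t$ and the path stays above that level on $[\ell,L]$. By \eqref{eq:split},
\[
\iint_{z,z'}\beta_{\ell-t}(dz')\,p_r^+(z',z)\,\alpha(dt,dz)=(2\pi)^{-1/2}L^{-5/2}dt\qquad\text{on }(0,\ell).
\]
The measures $\alpha$ and $\beta_s$ are carried by positive heights, where $p_r^+>0$. So $\alpha$ can be disintegrated as $dt\,\alpha_t(dz)$. By Fubini's theorem, for each $r$ and almost all $(s,t)$,
\begin{equation}\label{eq:cyclic}
\iint\beta_s(dz')\,p_r^+(z',z)\,\alpha_t(dz)=\frac{(s+r+t)^{-5/2}}{\sqrt{2\pi}} .
\end{equation}

\emph{Step 4: refining the grid.}
Up to a null set, the range of $\bt$ in the lemma is a countable disjoint union of boxes $\prod_j(a_j,b_j)$ with dyadic endpoints, where $(a_1,b_1)=(2,3)$, $b_j<a_{j+1}$ and $b_N<T$. Fix one box, and take $\epsilon$ so small that its endpoints are on the grid.

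Apply the Markov property to $\pi_\epsilon(\bt)$ at all the times $a_j$ and $b_j$, with states $z_j$ and $z_j'$. This is an identity between integrals of finite-dimensional Gaussian densities. Outside the windows $[a_j,b_j]$ we obtain a lower bound by requiring $Y>0$ at all times in $[1,T]$, and not only on the grid. The resulting factors are
\[
p_{\rm in}(z_1)=\int p_1(0,z)\,p_1^+(z,z_1)\,dz,\qquad p^+_{a_{j+1}-b_j}(z_j',z_{j+1}),\qquad \PP_{z_N'}(Y>0\text{ on }[0,T-b_N]).
\]
All of them are lower semicontinuous.

Inside window $j$, the starting height is integrated against Lebesgue measure and against the density of $Y(t_j)$ at zero. By translation invariance, this amounts to drawing a path from $\int dv\,\PP_{(0,v)}$ and subtracting its height at $t_j$. The grid constraint then says that $t_j$ minimizes the path over the grid points of the window. Summing over $t_j$ therefore produces the image measure in \eqref{eq:triple}, with the grid minimizer in place of $\theta$.

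As $\epsilon\to0$, the grid minimizer converges to $\theta$ for almost every path. Fatou's lemma, followed by \eqref{eq:split}, \eqref{eq:beta} and \eqref{eq:cyclic}, yields
\[
\liminf_{\epsilon\to0}\sum_{\bt\in\text{box}}F(\bt)\pi_\epsilon(\bt)\ge\int_{\text{box}}F(\bt)\,e_0(t_1)\,|\beta_{T-t_N}|\prod_{j=2}^N\frac{L_j^{-5/2}}{\sqrt{2\pi}}\,d\bt ,
\]
where $e_0(t)=\int p_{\rm in}\,d\alpha_{t-2}$. This function does not depend on the box. It has positive integral because $\Theta_1\ne0$. Now sum over the boxes and insert \eqref{eq:gram} and \eqref{eq:persist}. This gives \eqref{eq:knots} with $e(t)=c\,t^{5/2}e_0(t)$.
\end{proof}

Consider a piece that starts at height $u$, has slope $-\sigma$ and ends at height $ru$. Up to scaling, its weight \eqref{eq:M} depends only on $r$ and on $\xi=\sqrt{u^3/(3\sigma)}$. This leads to the following operators on pairs $\phi=(\phi_1,\phi_2)^T$ of functions of $\xi>0$:
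\begin{gather*}
\cD\phi=\begin{pmatrix}\xi^2\phi_1-\xi\phi_1'\\(\xi^2+2)\phi_2-\xi\phi_2'\end{pmatrix},\qquad
\cJ\phi(\xi)=\frac{\xi}{\sqrt{6\pi}}\int_0^1\bK(r)\,\phi(r^{3/2}\xi)\,dr,\\
\bK(r)=\frac1{\sqrt{r(1-r)}}\begin{pmatrix}2(1-r)&3(1-r)^2/r\\1&2(1-r)/r\end{pmatrix}.
\end{gather*}
The next lemma is the source of the constant. Put $\omega=4S'(1)/S(1)=\frac23c_*$.

\begin{lem}\label{lem:solve}
(a) There is a smooth positive solution of $\cJ\phi=\cD\phi$ with
\begin{equation}\label{eq:phibounds}
\phi_1\asymp(1+\xi)^{-2/3},\qquad\phi_2\asymp\xi(1+\xi)^{-5/3},\qquad(\cD\phi)_a\ge\xi^2\phi_a\quad(a=1,2).
\end{equation}
(b) There is a smooth solution $\chi$ of
\begin{equation}\label{eq:poisson}
(\cJ-\cD)\chi=\omega\phi-\cJ\phi
\end{equation}
with $|\chi_a|\le C(1+|\log\xi|)(1+\xi)^C\phi_a$ for $a=1,2$.
\end{lem}
\begin{proof}
\emph{Step 1: a transform.}
Let $\kappa=(3/2)^{3/2}$ and $\vartheta=t\,\frac d{dt}$. Define
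\[
\cT_1t^\nu=\frac{\Gamma(\nu+1)}{\Gamma(\frac{3\nu+1}2)}(\kappa\xi)^\nu,\qquad
\cT_2t^\nu=\frac23\,\frac{\Gamma(\nu+1)}{\Gamma(\frac{3\nu-1}2)}(\kappa\xi)^\nu,\qquad
\cT_a(t^\nu\log t)=\partial_\nu\cT_at^\nu .
\]
We consider pairs $U=(U_1,U_2)^T$ whose components have the form $A(t)+B(t)\log t$, with $A$ and $B$ analytic at $0$. For the second component we require $A(0)=B(0)=0$. Define $\cT U=(\cT_1U_1,\cT_2U_2)^T$ term by term. The Gamma ratios decay faster than exponentially, so these series converge for all $\xi>0$.

Let $\mathbf C=\left(\begin{smallmatrix}2&3\\3&2\end{smallmatrix}\right)$. Applying the Beta integral and $\Gamma(z+1)=z\Gamma(z)$ to each monomial gives $\xi(\cT U)'=\cT\vartheta U$ and
\begin{equation}\label{eq:intertwine}
9\,\cJ\cT U=\cT\int_0^t\mathbf CU,\qquad
9\,\xi^2\,\cT U=\cT\int_0^t\begin{pmatrix}t(3\vartheta+1)(3\vartheta+5)U_1\\t(9\vartheta^2-1)U_2\end{pmatrix}.
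\end{equation}
Consequently $9(\cJ-\cD)\cT U=\cT\widehat U$, where $\widehat U$ is determined by
\begin{equation}\label{eq:hat}
\widehat U(0+)=9\begin{pmatrix}\vartheta U_1(0+)\\0\end{pmatrix},\qquad
\widehat U'=\cM U:=\begin{pmatrix}9(\vartheta U_1)'-t(3\vartheta+1)(3\vartheta+5)U_1\\9((\vartheta-2)U_2)'-t(9\vartheta^2-1)U_2\end{pmatrix}+\mathbf CU .
\end{equation}
Introduce the scalar operator
\[
\cH P=9(\vartheta P)'-t(9\vartheta^2-1)P-P=(1-t)\big[9(1+t)(tP')'-P\big].
\]
The rules $(\vartheta P)'=(\vartheta+1)P'$ and $t\vartheta P=(\vartheta-1)(tP)$ show that, for all functions $P$ and $Q$,
\begin{equation}\label{eq:factor}
\cM\begin{pmatrix}(1-3\vartheta)P-Q\\3\vartheta P+Q\end{pmatrix}
=\begin{pmatrix}-(3\vartheta+2)\cH P-\cH Q+6t(3\vartheta+1)Q\\3(\vartheta-1)\cH P+\cH Q-18Q'\end{pmatrix}.
\end{equation}

\emph{Step 2: part (a).}
The hypergeometric equation of $S$ is $9(1+t)(tS')'=S$, so $\cH S=0$. Let $U=((1-3\vartheta)S,\,3\vartheta S)^T$ and $\phi=\cT U$. By \eqref{eq:hat} and \eqref{eq:factor}, $\cJ\phi=\cD\phi$.

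The coefficient of $t^i$ in $U_1$ is $(-1)^i(3i)!/(27^i\,i!^3)$. The duplication formula gives
\[
\phi_1(\xi)=\frac1{\sqrt\pi}\sum_{i\ge0}\frac{\Gamma(1+3i/2)}{i!^2}\Big(-\frac\xi\kappa\Big)^i,\qquad\phi_2=-\xi\phi_1' .
\]
Let $X$ be the positive stable variable with $\EE e^{-qX}=e^{-q^{2/3}}$. It satisfies $\EE X^{-i}=\Gamma(1+3i/2)/i!$, and $\PP(X>y)\sim cy^{-2/3}$ as $y\to\infty$ \cite{Zol}. Hence
\[
\phi_1(\xi)=\pi^{-1/2}\,\EE\exp\big(-\xi/(\kappa X)\big).
\]
This proves positivity and the first two claims in \eqref{eq:phibounds}. The third follows from $(\cD\phi)_1=\xi^2\phi_1+\phi_2$ and $(\cD\phi)_2=(\xi^2+1)\phi_2+\xi^2\phi_1''$, since $\phi_1''>0$.

\emph{Step 3: the equation in part (b).}
We look for $\chi=\cT\widetilde U$ with $\widetilde U=((1-3\vartheta)P-Q,\ 3\vartheta P+Q)^T$. By \eqref{eq:intertwine} and \eqref{eq:hat}, equation \eqref{eq:poisson} holds if $\vartheta\widetilde U_1(0+)=\omega$ and
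\[
\cM\widetilde U=9\omega U'-\mathbf CU=\begin{pmatrix}-(3\vartheta+2)(9\omega S'+S)\\3(\vartheta-1)(9\omega S'+S)+54\omega S'\end{pmatrix}.
\]
Write
\begin{equation}\label{eq:P}
\cH P=E+9\omega S'+S .
\end{equation}
By \eqref{eq:factor}, the sum of the two rows and the second row become
\begin{equation}\label{eq:QE}
6tQ-18(1-t^2)Q'-5E=54\omega S',\qquad \cH Q-18Q'+3(\vartheta-1)E=54\omega S' .
\end{equation}
Let $R=tS'$, so that $R'=S/(9(1+t))$. A solution of \eqref{eq:QE} is $Q=Q_0+\omega Q_1$ and $E=E_0+\omega E_1$, where
\begin{align*}
Q_0&=-\frac t{1+t}S+\frac{9-3t}{1-t}R,& Q_1&=-\frac{3}{1-t^2}S,\\
E_0&=-\frac{6t}{1+t}S-\frac{18(1+t)}{1-t}R,& E_1&=\frac{18t}{1-t^2}S .
\end{align*}
Indeed, the first equation follows from
\[
Q_0'=\frac{t(5-t)}{3(1-t)(1+t)^2}S+\Big(\frac6{(1-t)^2}-\frac1{1+t}\Big)R,\qquad
Q_1'=-\frac{6t}{(1-t^2)^2}S-\frac3{1-t^2}S'.
\]
One more differentiation gives the second equation:
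\begin{align*}
\cH Q_0-18Q_0'&=\Big(\frac{6t}{1-t}-\frac{18t^2}{(1+t)^2}\Big)S+\Big(\frac{18t}{1+t}+\frac{54(t^2+2t-1)}{(1-t)^2}\Big)R=-3(\vartheta-1)E_0,\\
\cH Q_1-18Q_1'&=-\frac{108t^3}{(1-t^2)^2}S+\frac{54(1-2t^2)}{1-t^2}S'=54S'-3(\vartheta-1)E_1 .
\end{align*}

So far $\omega$ could have been any number. Our choice $\omega S(1)=4R(1)$ is exactly the one that cancels the poles of $Q$ and $E$ at $t=1$. With this choice,
\[
E(1)=\frac d{dt}\Big[18(1+t)R-\frac{18\omega t}{1+t}S\Big]_{t=1}-3S(1)=-S(1)-9\omega S'(1).
\]
So the right side of \eqref{eq:P} vanishes at $t=1$, and \eqref{eq:P} can be divided by $1-t$. It becomes
\[
9(1+t)(tP')'-P=G,
\]
where $G$ is analytic on $\mathbb C\setminus(-\infty,-1]$ and has polynomial growth in the right half-plane.

The singular points $0$, $-1$ and $\infty$ of this equation are regular, and both exponents at $0$ are zero. Hence it has a solution that is analytic at $0$. The homogeneous equation has a solution of the form $S\log t+(\text{analytic at }0)$. Let $P$ be the first solution plus $\omega$ times the second. Then $\vartheta\widetilde U_1(0+)=\omega$. Also $\widetilde U_2(0+)=3\omega+Q(0)=0$, so $\widetilde U$ is of the form required in Step 1. This proves \eqref{eq:poisson}. Moreover, $\widetilde U$ is analytic and of polynomial growth at infinity in the sector $|\arg t|\le3\pi/8$.

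\emph{Step 4: the bound in part (b).}
As $\xi\to0$, the series give $\chi_1=O(|\log\xi|)$ and $\chi_2=O(\xi|\log\xi|)$. In view of \eqref{eq:phibounds}, it remains to show that $\chi_a$ grows at most polynomially at infinity.

Remove from $\widetilde U_a$ the terms $t^i$ and $t^i\log t$ with $i\le4$, whose transforms have polynomial growth. The remainder $V$ satisfies $|V(t)|\le C(|t|^4+|t|^C)$ in the sector. Let $b=\frac12$ if $a=1$, and $b=-\frac12$ if $a=2$. For $\nu>3$, the Beta integral and Hankel's formula give
\[
\frac{\Gamma(\nu+1)}{\Gamma(\frac{3\nu}2+b)}=\frac1{2\pi\mathrm i}\int_\gamma\int_0^1e^pp^{1-b}(1-r)^{b-2}\Big(r\sqrt{(1-r)/p}\Big)^\nu dr\,dp .
\]
Here $\gamma$ consists of the rays $\arg p=\pm3\pi/4$, joined by a circular arc through the positive axis. If the arc is large, we may sum under the integral. Thus $\cT_aV(\xi)$ is a constant multiple of
\[
\int_\gamma\int_0^1e^pp^{1-b}(1-r)^{b-2}\,V\Big(\kappa\xi r\sqrt{(1-r)/p}\Big)\,dr\,dp .
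\]
The argument of $V$ stays in the sector, so the arc can be shrunk to radius one. The integral is then $O(\xi^C)$ for $\xi\ge1$.
\end{proof}

We use $\phi$ to define a random convex function. The process has time $\tau\ge0$, a current slope $-\sigma$ with $\sigma=e^{-2\tau}$, a height $u$ and a type $a\in\{1,2\}$. Put $\xi=\sqrt{u^3/(3\sigma)}$. Between jumps, $u$ and $a$ are constant, so $d\xi/d\tau=\xi$. At rate
\[
q_{ab}(\xi,r)\,dr=\frac\xi{\sqrt{6\pi}}K_{ab}(r)\frac{\phi_b(r^{3/2}\xi)}{\phi_a(\xi)}\,dr,\qquad0<r<1,
\]
the pair $(a,u)$ jumps to $(b,ru)$. Each jump adds a linear piece from height $u$ to height $ru$, with slope $-\sigma$ and length $L=(1-r)u/\sigma$.

The total jump rate is $\lambda_a=(\cJ\phi)_a/\phi_a=(\cD\phi)_a/\phi_a$. We start from type $1$ and a height $u_0\in(1,2)$. Let $J_\tau$ be the number of jumps up to time $\tau$.

\begin{lem}\label{lem:process}
There is a constant $C_1$ such that, for all $\tau\ge1$ and $u_0\in(1,2)$, the following hold together with probability at least $1/2$:
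\[
|J_\tau-\omega\tau|\le C_1\sqrt\tau,\qquad C_1^{-1}\le\xi_\tau\le C_1,\qquad\text{the total length of the pieces is at most }C_1e^{4\tau/3}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:phibounds},
\begin{equation}\label{eq:rates}
q_{ab}(\xi,r)\le\frac{C(1+\xi)^3}{\sqrt{r(1-r)}} .
\end{equation}
If $\xi\le1$ and $(a,b)\ne(2,1)$, this bound holds with an extra factor $\xi$. Since $\xi_\tau\le\xi_0e^\tau$, there is no explosion. The pair $(a,\xi)$ is a piecewise deterministic Markov process \cite{Dav}, with generator
\[
(\cG w)_a=\xi w_a'+\sum_b\int_0^1q_{ab}(\xi,r)\big[w_b(r^{3/2}\xi)-w_a(\xi)\big]dr=\frac{((\cJ-\cD)(\phi w))_a}{\phi_a}.
\]
Products and quotients of pairs are taken componentwise.

Fix a large $p$, and let $V_a(\xi)=c_a\xi^{-1/4}+\xi^p$ with $c_1=1$. For $\xi\ge1$, the jumps with $r>1/2$ have total rate at most $C\xi$, whereas $\lambda_a\ge\xi^2$. Jumps only decrease $\xi$, so $\cG\xi^p\le C-c\xi^{p+2}$ for all $\xi$.

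For $\xi\le1$, the generator applied to $c_a\xi^{-1/4}$ is at most
\[
\xi^{-1/4}\big(-\tfrac14+Cc_2\xi\big)\ \text{ in type }1,\qquad
\xi^{-1/4}\big(-\tfrac14c_2+C+Cc_2\xi\big)\ \text{ in type }2 .
\]
We fix $c_2\ge1$ so large that both expressions are at most $-c\xi^{-1/4}$ for small $\xi$. For the remaining $\xi$, \eqref{eq:rates} gives the upper bound $C(1+\xi)^3$. Hence $\cG V\le C-cV$, and therefore
\begin{equation}\label{eq:moments}
\sup_\tau\EE\big[\xi_\tau^{-1/4}+\xi_\tau^p\big]\le C .
\end{equation}

Now take $w=\chi/\phi$. By \eqref{eq:poisson}, $\cG w=\omega-\lambda$. So
\[
J_\tau-\omega\tau+w_{a_\tau}(\xi_\tau)-w_1(\xi_0)
\]
is a local martingale. By Lemma~\ref{lem:solve}(b) and \eqref{eq:rates}, both $w^2$ and the rate of its predictable quadratic variation are at most $CV$, if $p$ is large enough. Thus $\EE(J_\tau-\omega\tau)^2\le C\tau$.

A piece added at time $s$ has length at most $u/\sigma=(3\xi^2)^{1/3}e^{4s/3}$. By \eqref{eq:rates} and \eqref{eq:moments}, the expected total length is at most $Ce^{4\tau/3}$. Markov's inequality completes the proof.
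\end{proof}

\begin{lem}\label{lem:rho}
The constant in Lemma~\ref{lem:log} is $\rho=c_*/2$.
\end{lem}
\begin{proof}
Define
\[
\psi_1(u,\sigma)=e^{-\xi^2/2}u^{-1/2}\phi_1(\xi),\qquad\psi_2(u,\sigma)=e^{-\xi^2/2}\sigma u^{-3/2}\phi_2(\xi).
\]
Between jumps, $\frac d{d\tau}\log\psi_a=-(\cD\phi)_a/\phi_a=-\lambda_a$. So the probability of no jump during a time interval is the ratio of the final and initial values of $\psi_a$.

A piece from $u$ to $ru$ has $\int h^2=(1-r^3)\xi^2$. Also $dL\,d\sigma=2u\,dr\,d\tau$ as positive measures. If $\bM$ is the weight \eqref{eq:M} of the piece, substitution gives
\[
q_{ab}(\xi,r)\,dr\,d\tau=\bM_{ab}\,\frac{\psi_b(ru,\sigma)}{\psi_a(u,\sigma)}\,dL\,d\sigma .
\]
The ratios telescope. A trajectory up to time $\tau$ with types $a_0=1,a_1,\dots,a_J$ therefore has probability
\begin{equation}\label{eq:path}
\frac{\psi_{a_J}(u_\tau,e^{-2\tau})}{\psi_1(u_0,1)}\prod_{j=1}^J(\bM_j)_{a_{j-1}a_j}\,dL_j\,d\sigma_j .
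\end{equation}

We compare this with \eqref{eq:knots} for $N\ge3$. There, replace the variable $L_N$ by $u_0=h(t_2)=\sum_{j\ge3}\sigma_jL_j$, so that $dL_N=du_0/\sigma_N$. Expand the matrix product as a sum over types. All terms are positive, and we keep only the following part of the integral.
\begin{itemize}
\item We take $t_2\in(4,5)$, $\sigma_1\in(2,3)$, $\sigma_2\in(1,2)$ and $u_0\in(1,2)$, with type $1$ at $t_2$. The first two pieces then contribute a factor of at least $c$.
\item Pieces $3,\dots,N-1$ form a trajectory up to time $\tau$ that lies in the event of Lemma~\ref{lem:process}. In particular $u_\tau\asymp e^{-2\tau/3}$.
\item The last piece has $\frac12e^{-2\tau}<\sigma_N<e^{-2\tau}$. Then $L_N\asymp e^{4\tau/3}$, and $\int h^2=O(1)$ on this piece.
\end{itemize}
All these configurations have $t_N<T$ if we take $T=\lceil Ce^{4\tau/3}\rceil$. The last piece contributes
\[
T^{-1/4}\int(\bM_N)_{a1}\frac{d\sigma_N}{\sigma_N}\asymp
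\begin{cases}e^{\tau/3},&a=1,\\e^{-\tau},&a=2.\end{cases}
\]
In both cases this has the same order as $\psi_a(u_\tau,e^{-2\tau})$. So, by \eqref{eq:path}, the retained terms add up to at least a constant times the probability of the event in Lemma~\ref{lem:process}. Lemma~\ref{lem:knots} gives, for all $\tau\ge1$,
\[
\liminf_{\epsilon\to0}\PP\big(|\mathsf N_\epsilon-3-\omega\tau|\le C_1\sqrt\tau\big)\ge c .
\]

By \eqref{eq:var}, $\mathsf N_\epsilon$ has mean $\delta_{I_\epsilon}$ and variance at most $2\delta_{I_\epsilon}$. By monotone convergence and Lemma~\ref{lem:log},
\[
\delta_{I_\epsilon}\uparrow\delta_{[1,T]}=\tfrac43\rho\tau+O(1).
\]
Chebyshev's inequality now forces $|\frac43\rho\tau-\omega\tau|\le C\sqrt\tau$. Letting $\tau\to\infty$ gives $\rho=\frac34\omega=c_*/2$.
\end{proof}

It remains to assemble subgradients from half-line fits. For $\bz=(z_0,\dots,z_{L+1})$, let $\nabla^2\bz\in\RR^L$ have entries $z_{i-1}-2z_i+z_{i+1}$. For $s\in\{-1,0,1\}$ and $\lambda>0$, let
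\[
\cZ_s=\{\bz:\ \|\bz\|_\infty\le\lambda,\ z_0=z_1=s\lambda,\ z_L=z_{L+1}=0\}.
\]

\begin{lem}\label{lem:block}
There is a constant $C_0\ge1$ such that, if $L\ge4$ and $C_0L^{3/2}\le\lambda\le8C_0L^{3/2}$, then
\[
D(\nabla^2\cZ_0)\le C,\qquad D(\nabla^2\cZ_{\pm1})\le d(L)+C .
\]
\end{lem}
\begin{proof}
The solution of $\nabla^2\bz=\by$ with $z_0=z_1=0$ is $z_{j+1}=\langle\by,\bh^{(j)}\rangle$. Take $\by=\bg^\perp$, the component of $\bg$ orthogonal to the affine sequences. Since $\bh^{(L-1)}$ and $\bh^{(L)}$ are affine, we get $z_L=z_{L+1}=0$. Also $\EE\|\bz\|_\infty\le\frac12C_0L^{3/2}$ for a suitable $C_0$. So $\bg^\perp\in\nabla^2\cZ_0$ with probability at least $1/2$.

Since $\EE\|\bg-\bg^\perp\|_2^2=2$, the distance from $\bg$ to $\nabla^2\cZ_0$ is at most $3$ with probability at least $1/4$. By Gaussian concentration, all its moments are bounded. This proves the first claim. Let $\bw\in\cZ_0$ attain the distance, and put $\be=\bg-\nabla^2\bw$.

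For the second claim we may assume $s=1$. Let $\bh=\Pi_{\cK_L}\bg$, and solve $\nabla^2\bv=\bh-\bg$ with $v_0=v_1=0$. The optimality of $\bh$ gives $v_{j+1}=\langle\bh-\bg,\bh^{(j)}\rangle\ge0$. Put
\[
\Xi=1+\|\bh\|_1/\sqrt L+\|\be\|_2,\qquad\ell=L/(4\Xi).
\]
By Lemma~\ref{lem:log}, $\EE\,\Xi^3\le C$. It suffices to find $\bz\in\cZ_1$ with $\|\bg-\nabla^2\bz\|_2^2\le\|\bh\|_2^2+C\Xi^3$.

\emph{Case 1: $\ell<2$.} Let $\bz$ agree with $\bw$, except that $z_0=z_1=\lambda$. The squared distance is at most $2\|\be\|_2^2+C\lambda^2\le C\Xi^3$.

\emph{Case 2: $\ell\ge2$.} Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
\[
z_i=w_i+\zeta(i/\ell)\,(\lambda-v_i-w_i).
\]
Since $\nabla^2(\bv+\bw)=\bh-\be$, the increments of $\bv+\bw$ are at most $\Xi\sqrt L$ in absolute value. For $i\le3\ell$ it follows that $|v_i+w_i|\le\lambda$, and hence $0\le v_i\le2\lambda$. So $z_i$, a convex combination of $w_i$ and $\lambda-v_i$, lies in $[-\lambda,\lambda]$. Thus $\bz\in\cZ_1$.

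For $i\le\ell-1$, the $i$th entry of $\bg-\nabla^2\bz$ is $h_i$. For larger $i$, the discrete product rule bounds its absolute value by
\[
2|e_i|+h_i+C\big(\lambda\ell^{-2}+\Xi\sqrt L\,\ell^{-1}\big)\mathbf 1\{i\le2\ell+1\}.
\]
As $\bh$ is nonincreasing, $h_i\le\|\bh\|_1/i$. The squares of these entries therefore sum to at most
\[
C\big(\|\be\|_2^2+\|\bh\|_1^2/\ell+\lambda^2\ell^{-3}+\Xi^2L/\ell\big)\le C\Xi^3 .\qedhere
\]
\end{proof}

We can now state and prove the two theorems.

\begin{thm}\label{thm:TV}
Let $\bx^*\in\RR^n$ be $\Delta$-separated, with $k\ge1$ kinks of arbitrary signs. Put $m_*=c_*k\log(n/k)$. Then
\[
m_*-\frac{Ck}\Delta\ \le\ \delta(\cC_f(\bx^*))\ \le\ \min_{\lambda\ge0}D(\lambda\partial f(\bx^*))\ \le\ m_*+\frac{Ck}\Delta .
\]
For $u>0$, put $\Delta_u=C(k/\Delta+\sqrt{um_*}+u)$. The program \eqref{eq:TV} has $\bx^*$ as its unique solution with probability at least $1-4e^{-u}$ if $m\ge m_*+\Delta_u$, and with probability at most $4e^{-u}$ if $m\le m_*-\Delta_u$.
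\end{thm}
\begin{proof}
The middle inequality is \eqref{eq:easy}, and the statement about recovery follows from the display and \eqref{eq:ALMT}. Let $L_0=\lfloor\Delta n/(2k+2)\rfloor$. If $L_0<4$, then $n\le Ck/\Delta$. The claim is then trivial, because $m_*$ and both middle quantities lie in $[0,n]$. So assume $L_0\ge4$. By Lemmas~\ref{lem:log} and~\ref{lem:rho},
\begin{equation}\label{eq:dL}
2k\,d(L)=m_*+O(k/\Delta)\qquad\text{for }L_0-1\le L\le2L_0 .
\end{equation}

\emph{Upper bound.} The set $\lambda\partial f(\bx^*)$ consists of the vectors $\nabla^2\bz$ with
\[
\|\bz\|_\infty\le\lambda,\qquad z_{i_j}=\lambda s_j\ \ (1\le j\le k),\qquad z_0=z_1=z_n=z_{n+1}=0 .
\]
Split each piece $\{i_j+1,\dots,i_{j+1}\}$ into at least two blocks with lengths in $[L_0,2L_0]$. There are $O(k/\Delta)$ blocks. If a block ends at $p=i_j$ with $1\le j\le k$, impose $z_p=z_{p+1}=\lambda s_j$. At every other block end $p$, impose $z_p=z_{p+1}=0$.

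Under these extra constraints the distance problem separates over the blocks. Up to reflection, $2k$ blocks have the constraint set $\cZ_{\pm1}$, and the others have $\cZ_0$. Take $\lambda=C_0(2L_0)^{3/2}$. Lemma~\ref{lem:block} and \eqref{eq:dL} give $D(\lambda\partial f(\bx^*))\le m_*+Ck/\Delta$.

\emph{Lower bound.} Fix a kink $i_j$, and build $\bh\in\RR^n$ as follows. On the $L_0-1$ coordinates to the right of $i_j$, let $\bh$ be the projection of the corresponding part of $s_j\bg$ onto $\cK_{L_0-1}$. Use the mirror-image construction on the left. Put $h_{i_j}=2(h_{i_j-1}+h_{i_j+1})$, and let $\bh$ vanish elsewhere.

Then $(\bB\bh)_i\ge0$ for $i\ne i_j$, and $(\bB\bh)_i=0$ at the other kinks. Since $\bh$ vanishes near both ends, $\sum_i(\bB\bh)_i=0$. For small $t>0$,
\[
f(\bx^*+ts_j\bh)-f(\bx^*)=t\sum_i(\bB\bh)_i=0,
\]
so $s_j\bh\in\cC_f(\bx^*)$. The entry $h_{i_j}$ is independent of $g_{i_j}$, and it has bounded second moment by Lemma~\ref{lem:log}. Hence
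\[
\EE\big\{2\langle\bg,s_j\bh\rangle-\|\bh\|_2^2\big\}\ge2d(L_0-1)-C .
\]
The vectors built for different kinks have disjoint supports. Inserting their sum into \eqref{eq:sdim} and using \eqref{eq:dL} completes the proof.
\end{proof}

For convex regression no separation is needed.

\begin{thm}\label{thm:cvx}
Let $\bx\in\RR^n$ be any convex sequence, with $k\ge0$ kinks. Then
\[
\delta(\cC_+(\bx))=c_*\sum_{j=0}^k\log n_j+O(k+1).
\]
This is the limit of the normalized risk of convex regression at $\bx$ as the noise level tends to zero, and also its supremum over all noise levels. In particular, the cone of convex sequences in $\RR^n$ has statistical dimension $c_*\log n+O(1)$.
\end{thm}
\begin{proof}
The polar of $\cC_+(\bx)$ contains $\nabla^2\bz$ whenever $\bz\le0$ vanishes at the kinks and at $0,1,n,n+1$. Impose $z_{i_j}=z_{i_j+1}=0$ for $0\le j\le k+1$. This separates the pieces. On a piece with $n_j<8$, take $\bz=0$, at bounded cost.

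Split any other piece into two blocks whose lengths differ by at most one, and put $\lambda=C_0n_j^{3/2}$. On the first block use the elements of $\cZ_1$ minus the constant $\lambda$, and on the second use the mirror image of this construction. These sequences are nonpositive and agree where the blocks meet. By Lemmas~\ref{lem:log}, \ref{lem:rho} and~\ref{lem:block}, the piece costs at most $c_*\log n_j+C$. This proves the upper bound.

For the lower bound, take each piece with $n_j\ge8$ and let $L=\lfloor n_j/2\rfloor-1$. On the $L$ coordinates after $i_j$, let $\bh$ be the projection of the corresponding part of $\bg$ onto $\cK_L$. Use the mirror-image construction on the $L$ coordinates before $i_{j+1}$. At each index $i_j$ with $j\ge1$, put twice the sum of the adjacent entries just defined. Let $\bh$ vanish elsewhere. Then $\bh\in\cC_+(\bx)$. As in Theorem~\ref{thm:TV}, \eqref{eq:sdim} gives $\delta(\cC_+(\bx))\ge c_*\sum_j\log n_j-C(k+1)$.

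The statement about the risk follows from \cite{OH}, as recalled in Section~\ref{sec:background}. The last claim is the case $k=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Second-order TV minimization has its phase transition at $c_*k\log(n/k)+O(k)$ Gaussian measurements for signals with well-separated kinks, with $c_*=0.4411\ldots$ given by \eqref{eq:cstar}. The threshold agrees to this accuracy with the optimally tuned denoising risk, although weak decomposability fails. The same computation gives the convex counterpart of the logarithmic law for the monotone cone. We have not identified the $O(k)$ term, the threshold for clustered kinks of opposite signs, or the constants for differences of order three and higher.

\end{document}
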